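\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{Epistemic States under Learned Pooling: Sharp Dimension Bounds for Analytic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pooling operator satisfies the epistemic pooling principle if the properties encoded by a pooled vector are exactly those encoded by at least one of its arguments. Schockaert showed that averaging, summation, max-pooling and the Hadamard product then need one dimension per property. We prove this bound for every real-analytic operator on a convex domain, provided that a property is satisfied when a continuous score is non-negative. This covers networks of any size that are built from softmax attention, gating and activations such as tanh or GELU. For commutative and associative analytic operators on an open convex domain, the bound holds with arbitrary scoring functions. It is tight, and it already applies when a single maximal chain of epistemic states has to be encoded. In contrast, two dimensions suffice for any number of properties with an infinitely differentiable operator, or with a ReLU operator that is commutative, associative and idempotent. We also give a condition under which the bound holds for all continuous operators. Finally, we extend the results to weighted epistemic states, where no analytic operator is compatible with continuous scoring functions, in any dimension.
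\end{abstract}

\end{frontmatter}

\section{Introduction}
Neural networks often have to merge what different sources say about the same object, such as the messages that a node in a graph receives from its neighbours. Each source is represented by a vector in $\R^n$, and these vectors are combined by a pooling operator $\diamond$. Suppose that a vector $\ve$ stands for a set $\Gamma(\ve)$ of known properties, taken from a finite set $\PP$. Pooling then accumulates knowledge precisely when
\begin{align}\label{eqEPP}
\Gamma(\ve\diamond\vf)=\Gamma(\ve)\cup\Gamma(\vf)
\end{align}
for all embeddings $\ve$ and $\vf$. This requirement was introduced by Schockaert \cite{Sch} as the \emph{epistemic pooling principle}. Whether $p$ belongs to $\Gamma(\ve)$ is decided by a scoring function $\gamma_p$, using the test $\gamma_p(\ve)>0$ (the strict semantics) or $\gamma_p(\ve)\geq 0$ (the weak semantics).

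The main lower bound of \cite{Sch} states that $n\geq|\PP|$ if every subset of $\PP$ is encoded and $\diamond$ is averaging, summation, max-pooling or the Hadamard product. The proofs depend on the formulas that define these four operators. Many architectures instead learn their pooling operator, for instance using attention \cite{Lee} or gated recurrent units \cite{Ong}. Since a discontinuous operator can store all properties in one coordinate \cite{Sch}, one may hope that a sufficiently large network also escapes the bound.

The value $|\PP|$ is attained, so it cannot be raised. Our aim is to determine how widely it applies. We find that this depends on whether the operator is real-analytic:
\begin{itemize}
\item Under the weak semantics with continuous scoring functions, \emph{every} analytic operator on a convex domain needs $n\geq|\PP|$ (Theorem~\ref{thmMain}). No algebraic law is assumed. The same is true under the strict semantics if, in addition, the regions where a property is unknown are convex. For commutative and associative analytic operators on an open convex domain, no assumption on the scoring functions is needed.
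\item In each of these cases, $n$ is at least the length of any chain of encoded states starting at $\emptyset$. The bound is thus forced by $|\PP|+1$ nested states, rather than by all $2^{|\PP|}$ states.
\item Without analyticity, the required dimension drops from $|\PP|$ to $2$, even for piecewise linear operators that are commutative, associative and idempotent (Proposition~\ref{propPlane}). For continuous operators, such savings are only possible if some property cannot be acquired gradually (Proposition~\ref{propGradual}).
\item With $K\geq2$ non-zero certainty levels, the bound for analytic operators becomes $K|\PP|$, and the levels can never be read from a single continuous score per property (Propositions~\ref{propWeighted} and~\ref{propWeightedCont}).
\end{itemize}
The lower bounds on the dimension in \cite{Sch} are special cases of these results. For propositional reasoning, where each property excludes one possible world, they show that an analytic pooling network still needs one dimension per world under the weak semantics with continuous scores.

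Section~\ref{secExamples} presents two low-dimensional examples, and Section~\ref{secSetting} fixes the definitions. The main results are proved in Section~\ref{secMain} and extended to certainty levels in Section~\ref{secWeighted}. Section~\ref{secRelated} discusses earlier work, including the origins of our techniques.

\section{Illustrative examples}\label{secExamples}
The following constructions encode every subset of $\PP$ in $\R^2$. They show what a general lower bound has to rule out.

\subsection{A polynomial operator}\label{secExPoly}
Assign distinct numbers $i_Q$ to the sets $Q\subseteq\PP$ and put $\va_Q=(i_Q,0)$. By interpolation, there is a symmetric polynomial $u$ with $u(i_Q,i_R)=i_{Q\cup R}$ for all $Q,R$. Define
\begin{align*}
d(\ve)&=\prod_{Q}\|\ve-\va_Q\|^2, &
\ve\diamond\vf&=\big(u(e_1,f_1),\,d(\ve)+d(\vf)\big), &
\gamma_p(\ve)&=\prod_{Q\not\ni p}\|\ve-\va_Q\|^2.
\end{align*}
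Under the strict semantics, $\va_Q$ encodes $Q$ and all other points encode $\PP$. We have $\va_Q\diamond\va_R=\va_{Q\cup R}$. For any other pair of arguments, the pooled vector has a positive second coordinate, and both sides of \eqref{eqEPP} equal $\PP$. The principle is thus satisfied, but each state other than $\PP$ is encoded by just one point.

\subsection{A smooth operator}\label{secExSmooth}
To give each state an open region, choose pairwise disjoint open convex sectors $C_Q$ with apex $\mathbf{0}$, and vectors $\vv_Q\in C_Q$. Let $b_Q\geq0$ be a $C^\infty$ function that is positive exactly on $C_Q$. Define
\begin{align*}
\ve\diamond\vf&=\sum_{Q,R}b_Q(\ve)\,b_R(\vf)\,\vv_{Q\cup R}, &
\gamma_p(\ve)&=-\sum_{Q\not\ni p}b_Q(\ve).
\end{align*}
Under the weak semantics, the points of $C_Q$ encode $Q$, and the points outside the sectors encode $\PP$. If $\ve\in C_Q$ and $\vf\in C_R$, then $\ve\diamond\vf\in C_{Q\cup R}$. If either argument lies outside the sectors, then $\ve\diamond\vf=\mathbf{0}$. Hence \eqref{eqEPP} holds again.

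The first operator is analytic, while the second encoding has open regions. We will see that these two features cannot be combined in fewer than $|\PP|$ dimensions.

\section{Problem setting}\label{secSetting}
Embeddings are taken from a convex set $X\subseteq\R^n$, and a pooling operator is a map $\diamond:X\times X\to X$. An \emph{encoding} is any map $\Gamma$ from $X$ to the subsets of $\PP$. Those subsets are called epistemic states. Every encoding arises from some scoring functions under either semantics, so the semantics only matters when the $\gamma_p$ are restricted. We say that $\Gamma$ is \emph{exhaustive} if it is surjective. As in \cite{Sch}, the positive and negative regions of $p$ are
\[
\Pos_p=\{\ve\in X\mid p\in\Gamma(\ve)\},\qquad \Neg_p=X\setminus\Pos_p.
\]
Write $\Pi_k(\ve_1,\dots,\ve_k)=(\cdots(\ve_1\diamond\ve_2)\diamond\cdots)\diamond\ve_k$. If \eqref{eqEPP} holds, then
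\begin{align}\label{eqMany}
\Gamma(\Pi_k(\ve_1,\dots,\ve_k))=\Gamma(\ve_1)\cup\dots\cup\Gamma(\ve_k).
\end{align}

\paragraph{Analytic operators}
We call $\diamond$ \emph{analytic} if it extends to a real-analytic map on a neighbourhood of $X\times X$. Then $\Pi_k$ is analytic on a neighbourhood of $X^k$. Averaging, summation and the Hadamard product are analytic. So is any composition of affine maps, products, softmax, and the sigmoid, tanh, softplus and GELU functions. Max-pooling and ReLU are not analytic.

\paragraph{Notations}
We write $dF$ for the Jacobian matrix of $F$. The \emph{generic rank} of an analytic map on a connected open set is the largest rank of $dF$. The zeros of a non-zero analytic function on such a set have measure zero, so the generic rank is attained almost everywhere.

\section{Realizability of the epistemic pooling principle}\label{secMain}
Table~\ref{tabSummary} summarises the results of this section. We first prove three facts about analytic maps and then apply them to pooling. Afterwards, we turn to operators that are not analytic.

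\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
\textbf{Pooling operator} & \textbf{Further assumptions} & \textbf{Least $n$}\\
\midrule
Analytic & weak, continuous $\gamma_p$ & $|\PP|$\\
Analytic & strict, continuous $\gamma_p$, convex $\Neg_p$ & $|\PP|$\\
Analytic, commutative, associative & open $X$, arbitrary $\gamma_p$ & $|\PP|$\\
Continuous & gradual encoding & $|\PP|$\\
\midrule
Polynomial, commutative & strict, continuous $\gamma_p$ & $2$\\
$C^\infty$, commutative & weak, continuous $\gamma_p$ & $2$\\
Piecewise linear, commutative, associative & either semantics, continuous $\gamma_p$ & $2$\\
\bottomrule
\end{tabular}
\caption{The least dimension in which some operator of the given class satisfies \eqref{eqEPP} with an exhaustive encoding, for $|\PP|\geq3$.\label{tabSummary}}
\end{table}

\subsection{Fibres of analytic maps}
The first lemma says that a variable which does not contribute to the rank can be compensated by the others.

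\begin{lemma}\label{lemCompensate}
Let $F(s,\vt)$ be analytic near $(s_0,\vt_0)\in\R\times\R^l$. Suppose that $dF$ has rank at most $r$ near this point, and that $\partial F/\partial\vt$ has rank $r$ at this point. Then there is a continuous map $s\mapsto\vt(s)$, defined near $s_0$, with $\vt(s_0)=\vt_0$ and $F(s,\vt(s))=F(s_0,\vt_0)$.
\end{lemma}
\begin{proof}
Choose $r$ components of $F$ whose derivative with respect to $\vt$ has rank $r$ at $(s_0,\vt_0)$. The implicit function theorem gives a smooth curve $(s,\vt(s))$ through this point along which they are constant. Near the point, their differentials span those of all components of $F$. Hence $F$ is constant along the curve.
\end{proof}

\begin{lemma}\label{lemFlag}
Let $\delta>0$, and let $F$ be analytic on a neighbourhood of $[0,\delta]^h$, with values in $\R^n$. Put $\sigma_j=\left]0,\delta\right[^{\,j}\times\{0\}^{h-j}$. If $F(\sigma_{j-1})\cap F(\sigma_j)=\emptyset$ for $j=1,\dots,h$, then $h\leq n$.
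\end{lemma}
\begin{proof}
Let $r_j$ be the generic rank of $(t_1,\dots,t_j)\mapsto F(t_1,\dots,t_j,0,\dots,0)$ on an open cube containing $[0,\delta]^j$. Then $0=r_0\leq r_1\leq\dots\leq r_h\leq n$. Suppose $r_{j-1}=r_j$. Choose a point of $\sigma_{j-1}$ where the first $j-1$ columns of $dF$ have rank $r_{j-1}$. Lemma~\ref{lemCompensate}, applied to the first $j$ variables with $s=t_j$, gives a point of $\sigma_j$ with the same image. This is a contradiction, so the ranks increase strictly.
\end{proof}

The next lemma is the main step. It shows that an analytic map to a space of lower dimension cannot tell whether all its arguments are positive.

\begin{lemma}\label{lemOrthant}
Let $F$ be analytic near $\mathbf{0}\in\R^k$, with values in $\R^n$, where $k>n$. For every $\delta>0$ there are $\vt,\vt'\in\left]-\delta,\delta\right[^{\,k}$ such that $F(\vt)=F(\vt')$, all coordinates of $\vt$ are positive, and some coordinate of $\vt'$ is negative.
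\end{lemma}
\begin{proof}
Let $r<k$ be the generic rank of $F$ near $\mathbf{0}$. If $r=0$ then $F$ is constant, so assume $r\geq1$. After renumbering, $J=\det(\partial F_i/\partial t_j)_{i,j\leq r}$ is a non-zero power series. We find $r$ functions of $F$ that behave like independent monomials, and use them to follow a complex path inside a fibre of $F$.

\emph{Step 1: independent leading exponents.}
Fix $w=(w_1,\dots,w_k)$ with positive coordinates that are linearly independent over $\mathbb{Q}$. The \emph{leading exponent} of a non-zero power series $f$ is the unique exponent $\alpha$ occurring in $f$ that minimises $w\cdot\alpha$. Write $\nu(f)=w\cdot\alpha$, and $\nu(0)=\infty$.

For a real polynomial $q$ in $r$ variables, put $\widehat q=q(F_1,\dots,F_r)$. By the chain rule and Cramer's rule, there are power series $b_{ij}$ such that
\[
J\cdot\widehat{\partial_iq}=\sum_{j\leq r}b_{ij}\,\frac{\partial\widehat q}{\partial t_j}.
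\]
Differentiation with respect to $t_j$ lowers $\nu$ by at most $w_j$. Hence $\nu(\widehat q)\leq\nu(\widehat{\partial_iq})+C$, where $C=\nu(J)+\max_jw_j$. If $q\neq0$ has degree at most $d$, one of its derivatives of order at most $d$ is a non-zero constant. It follows that $\nu(\widehat q)\leq Cd$, and in particular $\widehat q\neq0$.

The series $\widehat q$ with $\deg q\leq d$ therefore form a vector space of dimension $\binom{d+r}{r}\geq d^r/r!$. By Gaussian elimination, they have that many distinct leading exponents, all satisfying $w\cdot\alpha\leq Cd$. A fixed subspace of $\R^k$ of dimension less than $r$ contains only $O(d^{r-1})$ such exponents, since it projects injectively onto some $r-1$ coordinates. Letting $d$ grow, we see that the leading exponents of all the $\widehat q$ span a space of dimension at least $r$.

We can thus choose real polynomials in $F$, denoted $g_1,\dots,g_r$, with linearly independent leading exponents $\alpha_1,\dots,\alpha_r$ and leading coefficients $1$. Let $A$ be the $r\times k$ matrix with rows $\alpha_i$, and let $B$ be a real matrix such that $AB$ is the identity. Since $r<k$, there is a non-zero $\lambda\in\mathbb{Z}^k$ with $A\lambda=\mathbf{0}$. After dividing by a power of $2$, we may assume that some $\lambda_j$ is odd.

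\emph{Step 2: logarithmic coordinates.}
Extend $F$ holomorphically to a ball around $\mathbf{0}\in\mathbb{C}^k$. The minors of $dF$ of size $r+1$ still vanish. For $\varepsilon>0$ and $\zeta\in\mathbb{C}^k$, put
\[
\tau(\zeta)=(\varepsilon^{w_1}e^{\zeta_1},\dots,\varepsilon^{w_k}e^{\zeta_k}),\qquad
\eta_i(\zeta)=\frac{g_i(\tau(\zeta))}{\tau(\zeta)^{\alpha_i}}-1.
\]
Each term of $\eta_i$ has the form $c_\beta\,\varepsilon^{w\cdot(\beta-\alpha_i)}e^{(\beta-\alpha_i)\cdot\zeta}$, where the numbers $w\cdot(\beta-\alpha_i)$ are bounded below by some $\kappa>0$. On any compact set, the sum of the absolute values of these terms is bounded for some fixed small $\varepsilon$. Hence $\eta_i=O(\varepsilon^\kappa)$ as $\varepsilon\to0$, uniformly on compact sets. Using the principal logarithm, define
\[
\theta(\zeta)=B\,\big(\log(1+\eta_i(\zeta))\big)_{i\leq r}.
\]
Then $\theta\to0$ uniformly on compact sets, and by Cauchy's estimates so does $d\theta$. By construction,
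\begin{align}\label{eqMonomial}
g_i(\tau(\zeta))=\varepsilon^{w\cdot\alpha_i}\exp\big(\alpha_i\cdot(\zeta+\theta(\zeta))\big).
\end{align}
Let $D$ be the set of points at distance at most $1$ from the segment $\{\pi\ii u\lambda\mid 0\leq u\leq1\}$. Fix $\varepsilon$ so small that, on $D$, all these maps are defined, $\|\tau\|<\delta$, and $|\eta_i|$, $\|\theta\|$ and $\|d\theta\|$ are at most $\frac12$.

\emph{Step 3: a path in a fibre.}
For $u\in[0,1]$, the map $\zeta\mapsto\pi\ii u\lambda-\theta(\zeta)$ is a contraction of the closed unit ball around $\pi\ii u\lambda$. Let $\zeta(u)$ be its fixed point. It depends smoothly on $u$ by the inverse function theorem. By \eqref{eqMonomial} and $A\lambda=\mathbf{0}$, the map $g\circ\tau$, with $g=(g_1,\dots,g_r)$, is constant along this path.

Equation \eqref{eqMonomial} also shows that $d(g\circ\tau)$ has rank $r$ on $D$. Since $g$ is a polynomial in $F$, we have $\ker d(F\circ\tau)\subseteq\ker d(g\circ\tau)$. The first kernel has dimension at least $k-r$ and the second has dimension $k-r$, so they coincide. Therefore $F\circ\tau$ is also constant along the path.

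Finally, let $u\in\{0,1\}$. At points of $D$ in $\pi\ii u\lambda+\R^k$, the vector $\tau(\zeta)$ is real, and hence so is $\theta(\zeta)$. Iterating the contraction from $\pi\ii u\lambda$ shows that $\zeta(u)\in\pi\ii u\lambda+\R^k$. Thus $\vt=\tau(\zeta(0))$ has positive coordinates, while $\vt'=\tau(\zeta(1))$ is real and its $j$th coordinate has sign $(-1)^{\lambda_j}$.
\end{proof}

\subsection{Analytic operators}
We now show that a property which is unknown on part of a segment is unknown on almost all of it. No regularity of $\Gamma$ is assumed.

\begin{lemma}\label{lemSegment}
Suppose $\diamond$ is analytic and \eqref{eqEPP} holds. Let $c(t)=(1-t)\ve+t\vf$ with $\ve,\vf\in X$. If $c(t)\in\Neg_p$ for all $t$ in a non-empty open interval $U\subseteq[0,1]$, then $c(t)\in\Pos_p$ for only finitely many $t\in[0,1]$.
\end{lemma}
\begin{proof}
The map $F(t_1,\dots,t_{n+1})=\Pi_{n+1}(c(t_1),\dots,c(t_{n+1}))$ is analytic on an open cube containing $[0,1]^{n+1}$. Let $r\leq n$ be its generic rank, and let $M$ be an $r\times r$ minor of $dF$ that is not identically zero. Some column is not used by $M$. Call its variable $s$ and the other variables $\vt$. The set $Z$ of all $s\in[0,1]$ for which $M(s,\cdot)$ vanishes identically is finite, as it consists of zeros of a non-zero analytic function $M(\cdot,\vt)$.

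Let $s_0\in[0,1]\setminus Z$, and choose $\vt_0\in U^n$ with $M(s_0,\vt_0)\neq0$. By Lemma~\ref{lemCompensate}, for each $s\in[0,1]$ near $s_0$ there is $\vt\in U^n$ with $F(s,\vt)=F(s_0,\vt_0)$. The arguments from $U$ do not contribute $p$, so \eqref{eqMany} gives $c(s)\in\Pos_p$ iff $c(s_0)\in\Pos_p$. Thus $c$ maps each component of $[0,1]\setminus Z$ entirely into $\Pos_p$ or entirely into $\Neg_p$.

Suppose two adjacent components behave differently, and let $s^*$ be their common endpoint. For some $\rho\in\{-1,1\}$ and $\delta>0$, we then have $c(s^*+\rho t)\in\Neg_p$ for $0<t<\delta$, and $c(s^*+\rho t)\in\Pos_p$ for $-\delta<t<0$. By \eqref{eqMany}, the vector $F(s^*+\rho t_1,\dots,s^*+\rho t_{n+1})$, with all $|t_j|<\delta$, lies in $\Neg_p$ if all $t_j$ are positive, and in $\Pos_p$ if some $t_j$ is negative. This contradicts Lemma~\ref{lemOrthant}. Since some component meets $U$, all of them are mapped into $\Neg_p$.
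\end{proof}

\begin{corollary}\label{corInterior}
Suppose $\diamond$ is analytic and \eqref{eqEPP} holds. Then $\Pos_p$ and $\Neg_p$ cannot both have an interior point relative to $X$.
\end{corollary}
\begin{proof}
The segment between two such points would contradict Lemma~\ref{lemSegment}.
\end{proof}

For commutative and associative operators on an open domain, the interval $U$ in Lemma~\ref{lemSegment} exists automatically.

\begin{lemma}\label{lemOpen}
Suppose $X$ is open, $\diamond$ is analytic, commutative and associative, and \eqref{eqEPP} holds. Let $c(t)=\vz+t\vv$ with $\vz\in X$ and $\vv\in\R^n$. Then $\Gamma(c(t))\subseteq\Gamma(\vz)$ for all $t$ sufficiently close to $0$.
\end{lemma}
\begin{proof}
Write $\vz^j$ for the result of pooling $j$ copies of $\vz$. By \eqref{eqEPP}, it suffices to find $\vf\in X$ such that $c(t)\diamond\vf$ is a power of $\vz$.

\emph{Step 1: stabilising the rank.}
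Let $I$ be an open interval around $0$ with $c(I)\subseteq X$. Consider the maps $\vt\mapsto\vz^j\diamond c(t_1)\diamond\dots\diamond c(t_k)$ on $I^k$, for $j\geq1$ and $k>n$. Choose one whose generic rank $r$ is smallest, and let $m$ be its number of variables. Keeping its value of $j$, write $F_k$ for the map with $k\geq m$ variables. Each $F_k$ is symmetric. Since $F_{k+l}(\vt,\vu)=F_k(\vt)\diamond c(u_1)\diamond\dots\diamond c(u_l)$, the chain rule gives:
\begin{itemize}
\item[$(*)$] Every linear relation among the columns of $dF_k(\vt)$ also holds among the corresponding columns of $dF_{k+l}(\vt,\vu)$.
\end{itemize}
As $r<m$, symmetry and $(*)$ imply that any $r+1$ columns of $dF_k$ are dependent. By the minimality of $r$, all maps $F_k$ and all maps $\vs\mapsto F_{m+l}(\vs,\mathbf{0})$ on $I^m$ have generic rank exactly $r$. By symmetry, any given $r$ columns of their Jacobians are independent almost everywhere. Avoiding countably many sets of measure zero, we can fix $\vs\in I^m$ such that
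\begin{itemize}
\item[(i)] the first $r$ columns of $dF_{m+l}(\vs,\mathbf{0})$ are independent for every $l\geq0$;
\item[(ii)] the map $\vt\mapsto F_{2m}(\vs,\vt)$ has generic rank $r$.
\end{itemize}

\emph{Step 2: additive coordinates.}
By (i), for $t$ near $0$ the last column of $dF_{m+1}(\vs,t)$ is a unique combination of the first $r$ columns. Its coefficient vector $\omega(t)\in\R^r$ is analytic in $t$. Put
\[
\ell(t)=\int_0^t\omega(x)\,dx=\sum_{i\geq1}\ell_it^i,\qquad L_k(\vt)=\ell(t_1)+\dots+\ell(t_k).
\]
Let $B_k(\vt)$ consist of the first $r$ columns of $dF_{m+k}(\vs,\vt)$. For $\vt$ near $\mathbf{0}$, this matrix is injective by (i), while $(*)$ and symmetry give
\begin{align}\label{eqFactor}
\frac{\partial F_{m+k}}{\partial\vt}(\vs,\vt)=B_k(\vt)\,dL_k(\vt).
\end{align}
This has two consequences. First, by (ii), the vectors $\ell_i$ span $\R^r$. Second, a vector in $\ker dF_k(\vt)$ is annihilated by the left-hand side of \eqref{eqFactor}, again by $(*)$ and symmetry, so it lies in $\ker dL_k(\vt)$. The combined map $(F_k,L_k)$ therefore has rank at most $r$ near $\mathbf{0}$.

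\emph{Step 3: power sums.}
A symmetric convergent power series in $k$ variables is a convergent power series in the power sums $y_i=t_1^i+\dots+t_k^i$, $i\leq k$. Let $\widetilde F_k$ and $\widetilde L_k$ be the real power series obtained in this way from $F_k$ and $L_k$. The map $\vt\mapsto\vy$ is a local diffeomorphism where the $t_i$ are distinct. Hence $(\widetilde F_k,\widetilde L_k)$ has rank at most $r$ on a non-empty open subset of a small ball around $\mathbf{0}\in\R^k$, and by analyticity on the whole ball.

The part of $L_k$ of degree $i\leq k$ is $\ell_iy_i$, and the parts of higher degree contribute no terms linear in $\vy$. Thus $d\widetilde L_k(\mathbf{0})$ has columns $\ell_1,\dots,\ell_k$. Fix $k>m$ such that $\ell_1,\dots,\ell_{k-1}$ span $\R^r$. Then $\widetilde L_{k-1}$ and $\widetilde L_k$ are submersions near $\mathbf{0}$. By the rank bound, $d\widetilde F_k$ vanishes on $\ker d\widetilde L_k$. So, near $\mathbf{0}$, the map $\widetilde F_k$ is constant on the manifold $\widetilde L_k^{-1}(\mathbf{0})$.

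For small real $t$, choose $\vy\in\R^{k-1}$ with $\widetilde L_{k-1}(\vy)=-\ell(t)$, such that $\vy\to\mathbf{0}$ as $t\to0$. Let $\vu\in\mathbb{C}^{k-1}$ have power sums $\vy$. By Newton's identities, $\vu$ lists the roots of a real monic polynomial whose other coefficients are small. Hence $\vu$ is small and all power sums of $(t,\vu)$ are real. Passing to holomorphic extensions, we have $L_k(t,\vu)=\mathbf{0}$, and therefore
\[
\vz^{j+k}=F_k(\mathbf{0})=F_k(t,\vu)=c(t)\diamond F_{k-1}(\vu).
\]
The vector $\vf=F_{k-1}(\vu)=\widetilde F_{k-1}(\vy)$ is real and close to $\vz^{j+k-1}$. Since $X$ is open, $\vf\in X$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmMain}
Let $X\subseteq\R^n$ be convex, let $\diamond$ be analytic, and suppose that the epistemic pooling principle \eqref{eqEPP} holds on $X$. Assume at least one of the following:
\begin{itemize}
\item[(A)] the set $\{\ve\in X\mid\Gamma(\ve)=\emptyset\}$ has an interior point relative to $X$;
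\item[(B)] each $\Neg_p$ is convex and meets every closed segment in $X$ in a closed set;
\item[(C)] $X$ is open, and $\diamond$ is commutative and associative.
\end{itemize}
If the states $\emptyset=Q_0\subsetneq Q_1\subsetneq\dots\subsetneq Q_h$ are all encoded, then $n\geq h$. In particular, if $\Gamma$ is exhaustive, then $n\geq|\PP|$.
\end{theorem}
\begin{proof}
Suppose $h>n$. By shortening the chain, we may assume $h=n+1$. Choose $\va_j$ with $\Gamma(\va_j)=Q_j$ and $\vz$ with $\Gamma(\vz)=\emptyset$. In case (A), take $\vz$ to be the given interior point. Let $\sigma_j$ be as in Lemma~\ref{lemFlag}.

In cases (A) and (C), put $c_j(t)=(1-t)\va_j+t\vz$. We have $\Gamma(c_j(t))=\emptyset$ for $t\leq 1$ close to $1$, by assumption in case (A) and by Lemma~\ref{lemOpen} in case (C). Applying Lemma~\ref{lemSegment} to each property, we find $\delta\in\left]0,1\right[$ such that $\Gamma(c_j(t))=\emptyset$ for all $j$ and all $t\in\left]0,\delta\right[$. Define
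\[
F(t_1,\dots,t_h)=\Pi_h(c_h(t_1),c_{h-1}(t_2),\dots,c_1(t_h)).
\]
By \eqref{eqMany}, every vector in $F(\sigma_j)$ encodes $Q_{h-j}$.

In case (B), put $c_j(t)=(1-t)\vz+t\va_j$. If $p\notin Q_j$, this whole segment lies in $\Neg_p$ by convexity. If $p\in Q_j$, the set $\{t\in[0,1]\mid c_j(t)\in\Neg_p\}$ is an interval $[0,s]$ with $s<1$, and Lemma~\ref{lemSegment} forces $s=0$. Hence $\Gamma(c_j(t))=Q_j$ for $0<t\leq1$. Take $\delta=1$ and define
\[
F(t_1,\dots,t_h)=\Pi_h(c_1(t_1),\dots,c_h(t_h)).
\]
Now every vector in $F(\sigma_j)$ encodes $Q_j$.

In all cases the sets $F(\sigma_j)$ are pairwise disjoint. Lemma~\ref{lemFlag} gives $h\leq n$, a contradiction.
\end{proof}

\begin{corollary}\label{corScores}
Suppose $\diamond$ is analytic, \eqref{eqEPP} holds, $\Gamma$ is exhaustive and all $\gamma_p$ are continuous. Under the weak semantics, $n\geq|\PP|$. Under the strict semantics, $n\geq|\PP|$ if the negative regions are convex.
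\end{corollary}
\begin{proof}
In the first case, the inequalities $\gamma_p<0$ define a non-empty relatively open set, so (A) holds. In the second case, each $\Neg_p$ is closed in $X$, so (B) holds.
\end{proof}

The bound is attained by two constructions from \cite{Sch}. The Hadamard product on $\R^{|\PP|}$, with $\gamma_p(\ve)=-e_p^2$ and the weak semantics, satisfies (A) and (C). Averaging on $\left[0,+\infty\right[^{\,|\PP|}$, with $\gamma_p(\ve)=e_p$ and the strict semantics, satisfies (B). The example in Section~\ref{secExPoly} shows that we can drop neither convexity from (B) nor associativity from (C).

\paragraph{Pooling many inputs at once}
Attention is not usually obtained by iterating a binary operator, but it is subject to the same bound.

\begin{corollary}
Let $X$ be a convex subset of any Euclidean space, with an exhaustive encoding $\Gamma$ satisfying (A) or (B). Let $\Pi$ be analytic on a neighbourhood of $X^k$, with values in $\R^n$. If $\Gamma(\ve_1)\cup\dots\cup\Gamma(\ve_k)$ is determined by $\Pi(\ve_1,\dots,\ve_k)$, then $n\geq\min(k,|\PP|)$.
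\end{corollary}
\begin{proof}
Suppose $k>n$, and fix all but $n+1$ arguments of $\Pi$ at a vector encoding $\emptyset$. The proofs of Lemma~\ref{lemSegment} and of cases (A) and (B) use only that $\Pi_{n+1}$ is an analytic map to $\R^n$ whose value determines the union of the input states. They thus apply to this restriction of $\Pi$ and give $n\geq|\PP|$.
\end{proof}

\paragraph{The standard operators}
In the settings of \cite{Sch}, the hypotheses of Theorem~\ref{thmMain} hold for arbitrary scoring functions. For the Hadamard product on $\R^n$ or $\left[0,+\infty\right[^{\,n}$, let $\vz$ encode $\emptyset$. If $\ve$ has positive coordinates, then $\vz=\ve\diamond\vf$ for some $\vf\in X$, so $\Gamma(\ve)=\emptyset$ and (A) holds.

For averaging on a convex set, \eqref{eqEPP} implies that $\Pos_p$ and $\Neg_p$ are convex \cite[Lemmas 2 and 3]{Sch}. If $\ve\in\Pos_p$ and $\vf\in X$, repeated averaging gives $\vf+2^{-i}(\ve-\vf)\in\Pos_p$ for all $i\geq0$. A segment that meets $\Pos_p$ can therefore meet $\Neg_p$ only in its endpoints, so (B) holds. The same applies to summation on a convex cone, where \eqref{eqEPP} implies the principle for averaging \cite[Proposition 5]{Sch}.

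\subsection{Piecewise linear operators}
Section~\ref{secExSmooth} shows that analyticity cannot be weakened to smoothness in case (A). The next construction satisfies both (A) and (C). Being continuous and piecewise linear with finitely many pieces, it is computed exactly by a ReLU network \cite{Arora}.

\begin{proposition}\label{propPlane}
Let $|\PP|\geq2$. There is a continuous piecewise linear operator on $\R^2$ that is commutative, associative and idempotent, together with continuous piecewise linear scoring functions, such that \eqref{eqEPP} and exhaustiveness hold under both semantics.
\end{proposition}
\begin{proof}
Let $N=2^{|\PP|}$. List the subsets of $\PP$ as a cyclic Gray code $Q_0,\dots,Q_{N-1}$, so that $Q_j$ and $Q_{j+1}$ differ in one element (indices modulo $N$). Place unit vectors $\vu_0,\vv_0,\vu_1,\vv_1,\dots,\vu_{N-1},\vv_{N-1}$ at equal angles around the origin, in this order. Every point of $\R^2$ has the form $s\vu_i+t\vv_j$ with $s,t\geq0$ and $i\in\{j,j+1\}$. Define
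\[
E(s\vu_i+t\vv_j)=(s,\;s\,\chi_i,\;t\,\mathbf{1}_j)\in\R\times\R^{\PP}\times\R^N,
\]
where $\chi_i$ is the indicator vector of $\PP\setminus Q_i$ and $\mathbf{1}_j$ is the $j$th unit vector. The map $E$ is well defined, injective, and linear on each of the $2N$ closed sectors. So $E$ and its inverse on $E(\R^2)$ are continuous and piecewise linear.

The image of $E$ is closed under the component-wise minimum. To see this, take $s\vu_i+t\vv_j$ and $s'\vu_{i'}+t'\vv_{j'}$, and let $Q_l=Q_i\cup Q_{i'}$. If $j\neq j'$, the minimum of their images is $E(\min(s,s')\vu_l)$. If $j=j'$, then $l\in\{j,j+1\}$, because one of $Q_j,Q_{j+1}$ contains the other. The minimum is then $E(\min(s,s')\vu_l+\min(t,t')\vv_j)$.

We can thus define $\ve\diamond\vf=E^{-1}(\min(E(\ve),E(\vf)))$, which inherits the three algebraic laws from the minimum. Let $E_p$ be the coordinate of $E$ indexed by $p$, and put $\gamma_p=1-2E_p$. Then $\gamma_p(\ve\diamond\vf)=\max(\gamma_p(\ve),\gamma_p(\vf))$, which gives \eqref{eqEPP} under both semantics. Finally, $\gamma_p(\vu_i)$ equals $1$ for $p\in Q_i$ and $-1$ otherwise, so $\vu_i$ encodes $Q_i$.
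\end{proof}

Two dimensions are also necessary.

\begin{proposition}
If $X\subseteq\R$ is an interval, $\diamond$ is continuous, \eqref{eqEPP} holds and $\Gamma$ is exhaustive, then $|\PP|\leq2$.
\end{proposition}
\begin{proof}
Let $e_p$ encode $\{p\}$. Then so does $x_p=e_p\diamond e_p$. The intervals $e_p\diamond X$ and $X\diamond e_p$ both contain $x_p$, so their union $I_p$ is an interval, and $I_p\subseteq\Pos_p$. Suppose there are three properties, labelled such that $x_p<x_q<x_r$. Since $e_p\diamond e_r\in I_p\cap I_r$, the set $I_p\cup I_r$ is an interval, and thus contains $x_q$. Hence $p$ or $r$ belongs to $\Gamma(x_q)=\{q\}$, a contradiction.
\end{proof}

\subsection{Continuous operators}
In the planar examples, a vector that leaves the region of the empty state acquires all properties at once. Call $\Gamma$ \emph{gradual} if, for every $p$, there is a continuous path $c_p:[-1,1]\to X$ with $\Gamma(c_p(-1))=\emptyset$, $\Gamma(c_p(1))=\{p\}$, and $\Gamma(c_p(t))\subseteq\{p\}$ throughout. For gradual encodings, the bound holds for all continuous operators, and we can quantify the failure of \eqref{eqEPP} below it.

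\begin{proposition}\label{propGradual}
Let $\diamond$ be continuous, let $\Gamma$ be gradual, and suppose $n<m=|\PP|$. There are $\ve_1,\dots,\ve_m\in X$ such that $\Gamma(\Pi_m(\ve_1,\dots,\ve_m))$ and $\Gamma(\ve_1)\cup\dots\cup\Gamma(\ve_m)$ differ in at least $(m-n)/2$ properties.
\end{proposition}
\begin{proof}
Identify $\PP$ with $\{1,\dots,m\}$. Let $V$ consist of the vectors $(q(1),\dots,q(m))$, where $q$ is a polynomial of degree at most $n$. Then $\dim V=n+1$, and a non-zero vector of $V$ has at most $n$ zero coordinates. By compactness, there is $\kappa>0$ such that each $\vx$ in the unit sphere $S$ of $V$ has at least $m-n$ coordinates with $|x_p|\geq\kappa$. Put
\[
\ve_p(\vx)=c_p\big(\max(-1,\min(1,x_p/\kappa))\big),\qquad F(\vx)=\Pi_m(\ve_1(\vx),\dots,\ve_m(\vx)).
\]
By the Borsuk--Ulam theorem \cite{Mat}, a continuous map from an $n$-sphere to $\R^n$ identifies two antipodal points. So $F(\vx)=F(-\vx)$ for some $\vx\in S$. The sets $\bigcup_p\Gamma(\ve_p(\vx))$ and $\bigcup_p\Gamma(\ve_p(-\vx))$ differ in every $p$ with $|x_p|\geq\kappa$. One of them therefore differs from $\Gamma(F(\vx))$ in at least $(m-n)/2$ properties.
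\end{proof}

This covers the remaining operator of \cite{Sch}. Suppose max-pooling satisfies \eqref{eqEPP}, and let $\vz$ and $\ve$ encode $\emptyset$ and $\{p\}$. Any $\vf$ on the segment between them satisfies $\vf\diamond(\vz\diamond\ve)=\vz\diamond\ve$, so $\Gamma(\vf)\subseteq\{p\}$. Every exhaustive encoding is thus gradual, which gives $n\geq|\PP|$. Max-pooling on $\R^{|\PP|}$ with $\gamma_p(\ve)=e_p$ attains this value.

\section{Modelling weighted epistemic states}\label{secWeighted}
In a weighted epistemic state \cite{Sch}, each property has a certainty level in $\{0,\dots,K\}$. For $1\leq i\leq K$, the level of $p$ at $\ve$ is at least $i$ iff $\gamma_p(\ve)>i-1$ (strict semantics) or $\gamma_p(\ve)\geq i-1$ (weak semantics). The \emph{weighted principle} requires each level at $\ve\diamond\vf$ to be the maximum of the levels at $\ve$ and $\vf$. Exhaustiveness now means that every assignment of levels occurs. Put
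\[
\Gamma_K(\ve)=\{(p,i)\in\PP\times\{1,\dots,K\}\mid\text{the level of $p$ at $\ve$ is at least $i$}\}.
\]
The weighted principle is then \eqref{eqEPP} for $\Gamma_K$. The following bound was shown in \cite{Sch} for averaging, summation and the Hadamard product, on the domains discussed above.

\begin{proposition}\label{propWeighted}
Suppose $\diamond$ is analytic, the weighted principle and exhaustiveness hold, and one of (A), (B), (C) holds for $\Gamma_K$. Then $n\geq K|\PP|$. This bound is attained in each of the three cases.
\end{proposition}
\begin{proof}
Raising one level at a time gives a chain of length $K|\PP|$, to which Theorem~\ref{thmMain} applies. For tightness, use coordinates $e_{p,i}$ with $1\leq i\leq K$. For (A) and (C), take the Hadamard product on $\R^{K|\PP|}$ and let the level of $p$ be the largest $i$ with $e_{p,i}=0$. For (B), take averaging on the non-negative orthant and the largest $i$ with $e_{p,i}>0$. If there is no such $i$, the level is $0$. In both cases, let $\gamma_p$ be the level minus $\frac12$.
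\end{proof}

These scoring functions are discontinuous. Neither a different analytic operator nor a higher dimension can avoid this.

\begin{proposition}\label{propWeightedCont}
Let $K\geq2$. Suppose $\diamond$ is analytic, and the weighted principle and exhaustiveness hold under either semantics. Then no $\gamma_p$ is continuous.
\end{proposition}
\begin{proof}
Suppose $\gamma_p$ is continuous. Both level $0$ and level $2$ occur for $p$. Under the strict semantics, the relatively open sets $\{\gamma_p<1\}$ and $\{\gamma_p>1\}$ are thus non-empty, and they lie in $\Neg_{(p,2)}$ and $\Pos_{(p,2)}$. Under the weak semantics, $\{\gamma_p<0\}$ and $\{\gamma_p>0\}$ are non-empty, and they lie in $\Neg_{(p,1)}$ and $\Pos_{(p,1)}$. Both cases contradict Corollary~\ref{corInterior}.
\end{proof}

Piecewise linear operators again need only two dimensions. Apply the construction of Proposition~\ref{propPlane} to the set $\PP\times\{1,\dots,K\}$, and use the continuous scoring functions
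\[
\gamma_p=\max_{1\leq i\leq K}\big(i-\tfrac12-K\,E_{(p,i)}\big).
\]
They satisfy $\gamma_p(\ve\diamond\vf)=\max(\gamma_p(\ve),\gamma_p(\vf))$. Given levels $\mu(p)$, the vector $\vu_l$ with $Q_l=\{(p,i)\mid i\leq\mu(p)\}$ has $\gamma_p(\vu_l)=\mu(p)-\frac12$ for all $p$. It therefore encodes these levels under both semantics.

\section{Discussion and related work}\label{secRelated}

\subsection{Pooling in neural networks}
The framework of this paper, and the bounds that we generalise, are due to Schockaert \cite{Sch}. Khalid and Schockaert \cite{KS} later used this framework to design graph neural networks based on the minimum and the Hadamard product. We are not aware of earlier dimension bounds for the principle beyond the four standard operators. Ong and Veli\v{c}kovi\'c \cite{Ong} learn a binary operator from gated recurrent units and regularise it towards associativity. Case (C) shows that, where such an operator on $\R^n$ is exactly commutative and associative, no choice of scoring functions saves a dimension.

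Lower bounds on the latent dimension are also known for the universal approximation of set functions. Wagstaff et al.\ \cite{Wag} treat Deep Sets, and Syed, Nambiar and Siegel \cite{Syed} treat Deep Sets and Janossy pooling. These works fix the aggregation to be a sum and allow the target function to vary, whereas we fix the target to be the union and allow the aggregation to vary. The use of the Borsuk--Ulam theorem to force a collision, as in Proposition~\ref{propGradual}, follows this line of work.

\subsection{Semigroups and real geometry}
Algebraically, \eqref{eqEPP} says that $\Gamma$ is a homomorphism to a semilattice. The relation between breadth and dimension in topological lattices and semilattices was studied by Anderson \cite{And} and Lawson \cite{Law}. Proposition~\ref{propGradual} is a statement of the same kind that needs no algebraic laws. Theorem~\ref{thmMain} bounds the length of chains instead, which is impossible for continuous operators in general, as the maximum on $\R$ shows.

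For polynomial operators on $\R^n$, case (C) can be derived from the theory of algebraic semigroups. There, some power of every element lies in a subgroup \cite{BR}, and the idempotents of an irreducible commutative semigroup form the face lattice of a polyhedral cone \cite{Put,Brion}. Those results rely on algebraicity and associativity, neither of which is assumed in cases (A) and (B).

Two of our lemmas adapt classical ideas. Comparing orthants through the parities of leading exponents comes from the theory of fans in real algebraic geometry \cite{ABR}, and reducing analytic maps to monomials is the subject of local monomialization \cite{Cut}. Lemma~\ref{lemOrthant} gives a direct proof of the statement about fibres that we need, which lets the regions $\Pos_p$ be arbitrary sets. The sums $L_k$ and the passage to symmetric coordinates in Lemma~\ref{lemOpen} are modelled on Abel sums and the construction of generalised Jacobians \cite{Serre}.

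\section{Conclusions}
The need for one dimension per property extends from the standard pooling operators to all analytic ones, under any one of three conditions. The first of these is automatic for continuous scoring functions under the weak semantics. The bound is tight, and it fails for smooth and for piecewise linear operators, where the optimal dimension is two. Our results on analytic operators concern the exact principle. Analytic maps can approximate the planar constructions on compact sets, so the results do not exclude approximate reasoning in low dimensions. Proposition~\ref{propGradual} bounds the worst-case error from below for gradual encodings, while the trade-off between dimension, accuracy and network size for other encodings remains open.

\end{document}
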